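# Time-Varying Outliers Give Online Maximum Correntropy Regression with Universal Kernels Breakdown Point Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online gradient descent for the maximum correntropy criterion (MCC) in a reproducing kernel Hilbert space (RKHS) is regarded as robust because its influence function redescends. We ask how many outliers it tolerates in $T$ steps of size $T^{-\theta}$, $0<\theta<1$. Only responses are corrupted, at random times, but their values may vary with time. The clean data either are bounded, with a large scaling parameter, or have a target in the RKHS and symmetric noise bounded by half the scaling parameter. For every universal kernel and every atomless input distribution of full support, any fixed positive rate of predetermined outliers in the first $o(T)$ observations can make the final error polynomially large at every input. For a class of periodic kernels with uniform inputs, adaptive outliers at a rate of order $1/\sqrt{\log T}$ suffice. For targets that are small relative to the scaling parameter, this order is sharp for a lacunary kernel, and the tolerable rate for periodic Matérn kernels is at least of order $(\log T)^{-3/2}$.

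**Keywords:** correntropy; online algorithm; breakdown point; lower bound; reproducing kernel Hilbert spaces

## 1. Introduction

A few wrong responses can ruin a least squares estimate. The maximum correntropy criterion [1,2] replaces the square by a bounded loss, so that observations with very large residuals are almost ignored. An online algorithm, however, measures residuals from its current iterate. If that iterate is led far enough astray, the correct observations are the ones ignored.

Let $\mathcal X$ be a compact metric space and $\rho$ a distribution of $(X,Y)$ on $\mathcal X\times\mathbb R$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E(Y|X=x)$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and RKHS $(\mathcal H_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. The correntropy-induced loss with scaling parameter $\sigma>0$ is $\ell_\sigma(u,y)=\sigma^2(1-e^{-(u-y)^2/2\sigma^2})$. Online gradient descent with step size $\eta$ starts from $f_1=0$ and sets

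$$f_{t+1}=f_t-\eta\sigma\,\psi\Big(\frac{f_t(x_t)-y_t}{\sigma}\Big)K_{x_t},\qquad \psi(z):=ze^{-z^2/2}.\tag{1}$$

Wang and Hu [3] analysed (1) for i.i.d. samples with $|Y|\le M$. Under a source condition of order $r>0$, with $\eta=T^{-2r/(2r+1)}$ and $T$ large, they obtained the $L^2_{\rho_{\mathcal X}}$ bound

$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\big\{T^{-\frac{2r}{2r+1}}\log T,\ T^{\frac5{2r+1}}\sigma^{-4}\big\}.\tag{2}$$

They also argued, from the redescending shape of $\psi$, that a suitable $\sigma$ makes the algorithm robust to gross outliers. The bound (2) involves no outliers, and we ask how far it can be extended in that direction. We use Huber contamination of the responses, as in [4].

**Definition 1.** *Let $(x_t,y_t^0)$, $t\le T$, be i.i.d. from $\rho$. In an $\varepsilon$-contamination of length $n\le T$, each index $t\le n$ is selected with probability $\varepsilon$, independently of the other indices and of the clean sample. The algorithm receives $y_t=q_t(x_t)$ at selected indices and $y_t=y_t^0$ elsewhere. The contamination is **predetermined** if the measurable functions $q_t$ are fixed in advance, and **adaptive** if $q_t$ may depend on the first $t-1$ observations.*

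The adversary thus controls neither the inputs nor the positions of the outliers. One outlier moves the iterate by at most $\eta\sigma$, so one might expect an additional error of order $\varepsilon\sigma$. For universal kernels and atomless inputs, we show that the error can instead be of order $\varepsilon\sigma\eta n$, as if the clean data offered no resistance. For certain periodic kernels we also locate the rate $\varepsilon$ at which this begins. The assumptions on the clean data are given in (4) below.

The mechanism is as follows. The outliers can write a pattern of height about $\varepsilon\sigma$ into the iterate. If the pattern lies in slowly learned directions, it stays frozen while a second pattern is written in faster directions, and so on. The patterns add up like a random walk. Once the residuals are widely spread, the average restoring force of the clean data falls below the force of the outliers, which then carry the whole function away.

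## 2. Preliminaries and Main Results

Throughout, $T\ge3$, $0<\eta\le\frac12$ and $0<\varepsilon\le\frac12$. The integral operator $Lv=\int v(x)K_x\,d\rho_{\mathcal X}$ satisfies, for $f\in\mathcal H_K$,

$$\langle Lv,f\rangle_K=\langle v,f\rangle_\rho,\qquad \|Lv\|_K\le\|v\|_{L^1},\qquad \|f\|_\infty\le\|f\|_K.\tag{3}$$

We assume that the clean responses can be written as

$$Y=f^*(X)+\xi+\xi',\qquad \|f^*\|_K\le R\sigma,\quad |\xi|\le\sigma/2,\quad |\xi'|\le\varepsilon\sigma/16,\tag{4}$$

where $\xi$ is symmetric and independent of $X$, and $\xi'$ is otherwise arbitrary. We take a version of $f_\rho$ with $|f_\rho-f^*|\le\varepsilon\sigma/16$ everywhere.

Condition (4) covers two regimes. With $f^*=\xi=0$, it holds for every distribution with $|Y|\le M$ once $\sigma\ge16M/\varepsilon$. For fixed $\varepsilon$ and large $T$, this includes every choice of $\sigma$ for which (2) gives convergence. With $\xi'=0$, it covers a fixed moderate $\sigma$, a target in $\mathcal H_K$ and bounded symmetric noise.

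Recall that $K$ is *universal* if $\mathcal H_K$ is dense in $C(\mathcal X)$. Gaussian, Laplace and Matérn kernels are universal.

**Theorem 1.** *Let $K$ be universal, let $\rho_{\mathcal X}$ be atomless with full support, and assume (4). There are constants $c_K=c_K(K,\rho_{\mathcal X})>0$ and $C=C(K,\rho_{\mathcal X},R,\varepsilon)$ with the following property. If $n\le T$ and $\eta n\ge C\sqrt{\log T}$, then some predetermined $\varepsilon$-contamination of length $n$ gives, with probability at least $1-C\eta^2n$,*

$$f_t(x)-f_\rho(x)\ge c_K\,\varepsilon\sigma\eta n\qquad\text{for all }x\in\mathcal X\text{ and all }n<t\le T+1.\tag{5}$$

To make the dependence on $\varepsilon$ explicit, let $\mathcal X=\mathbb R/\mathbb Z$, let $\rho_{\mathcal X}$ be uniform, and let $K(x,x')=\sum_{j\in\mathbb Z}\lambda_je^{2\pi ij(x-x')}$, where $\lambda_{-j}=\lambda_j\ge0$ and $\sum\lambda_j\le1$. We call this the *periodic setting* if, for some $b\ge2$ and $c_1,c_2>0$,

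$$\lambda_0>0,\qquad \lambda_j\le c_2j^{-b}\ \ (j\ge1),\qquad \lambda_j\ge c_1j^{-b}\ \ (j=1,3,9,\dots).\tag{6}$$

One example is the *periodic Matérn kernel*, with $\lambda_j=\lambda_0(1+j^2)^{-b/2}$. Another is the *lacunary kernel*, with $\lambda_j=\lambda_0j^{-b}$ at powers of 3 and $\lambda_j=0$ at all other $j\ge1$.

**Theorem 2.** *In the periodic setting, assume (4). There is $C=C(b,\lambda_0,c_1,c_2,R)$ with the following property. If $n\le T$ and $\eta n\ge e^{C/\varepsilon^2}\sqrt{\log T}$, then some adaptive $\varepsilon$-contamination of length $n$ gives (5), with $c_K=\lambda_0/32$, with probability at least $1-256\eta^2n/\varepsilon^2$.*

For the converse we use the moment condition

$$\int f^4d\rho_{\mathcal X}\le\chi\|f\|_\rho^4\qquad\text{for all }f\in\mathcal H_K.\tag{7}$$

The lacunary kernel satisfies (7), because the $L^4$ and $L^2$ norms are equivalent on functions with Fourier spectrum in $\{0,\pm1,\pm3,\pm9,\dots\}$ ([5], Chapter V, Theorem 8.20).

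**Theorem 3.** *Assume (4) and consider any adaptive $\varepsilon$-contamination.*

*(i) Under (7), there are $c,C>0$ depending only on $\chi$ such that, if $R+\varepsilon\sqrt{\log T}+\sqrt\eta(\log T)^{3/2}\le c$, then with probability at least $1-1/T$,*

$$\|f_{T+1}-f_\rho\|_\rho\le C\sigma\big(R(\eta T)^{-1/2}+\sqrt\eta(\log T)^{3/2}+\varepsilon\sqrt{\log T}\big).$$

*(ii) For the periodic Matérn kernel, there are $c,C>0$ depending only on $K$ such that, if $R+(\varepsilon+\sqrt\eta)(\log T)^{3/2}\le c$, then with probability at least $1-1/T$,*

$$\|f_{T+1}-f_\rho\|_\infty\le C\sigma\big(R(\eta T)^{-1/4}+(\varepsilon+\sqrt\eta)\log T\big).$$

Now let $\eta=T^{-\theta}$ with $0<\theta<1$, which includes all the step sizes in (2), and fix $0<\alpha<\min\{\theta,1-\theta\}$. We say that (1) *breaks down* if some $\varepsilon$-contamination of length $o(T)$ gives $\inf_x(f_{T+1}-f_\rho)(x)\ge\sigma T^\alpha$ with probability tending to one. We call it *stable* if, under every adaptive $\varepsilon$-contamination, $\|f_{T+1}-f_\rho\|_\rho\le\sigma$ with probability tending to one.

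**Corollary 1.** *Assume (4) with fixed $R$, where $\sigma$ and $\varepsilon$ may depend on $T$. The following hold with constants $c,C>0$ independent of $T$.*

*(i) In the setting of Theorem 1, (1) breaks down for every fixed $\varepsilon$, with predetermined outliers.*

*(ii) In the periodic setting, it breaks down if $\varepsilon\ge C/\sqrt{\log T}$.*

*(iii) If $R\le c$, it is stable for the lacunary kernel when $\varepsilon\le c/\sqrt{\log T}$, and for the periodic Matérn kernel when $\varepsilon\le c(\log T)^{-3/2}$.*

**Remark 1.** Corollary 1(i) shows that (2) cannot be extended to contaminated data by adding a term $C(\varepsilon)\sigma^2$, however small $\varepsilon$ is. The size of the error in (5) is also optimal. If $|Y|\le M$, a clean step increases $\|f_t\|_K^2$ by at most $\eta M^2$, by the proof of Lemma 1 in [3]. With $N$ outliers this gives $\|f_{T+1}\|_\infty\le M\sqrt{\eta T}+\eta\sigma N$. For $\theta>1/2$ we may take $n=T$ in Theorem 1, and (5) then matches the second term up to a constant.

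**Remark 2.** Both the time variation and the redescending property matter. Suppose $|Y|\le M\le\sigma$.

If $q_t=q$ for all $t\le T$, the data are i.i.d. Their $\ell_\sigma$-risk has a 1-Lipschitz gradient, so it increases in expectation by at most $\eta^2\sigma^2/2$ per step. Hence

$$(1-\varepsilon)\,\mathbb E\int\ell_\sigma(f_{T+1}(x),y)\,d\rho\le M^2/2+\varepsilon\sigma^2+\eta^2T\sigma^2/2.$$

This excludes a uniformly large error, with high probability, when $M/\sigma$, $\varepsilon$ and $\eta^2T$ are small.

Next replace $\psi$ by Huber's $\psi_H(z)=\max\{-1,\min\{1,z\}\}$, and note that $z\psi_H(z-y)\ge|z|-4$ for $|y|\le1$. Expanding $\|f_{t+1}\|_K^2$ and summing gives $T^{-1}\sum_{t\le T}\mathbb E\|f_t\|_{L^1}\le5\sigma/(1-2\varepsilon)$ under every adaptive contamination with $\varepsilon<1/2$. For MCC, in contrast, (5) can hold at all but $o(T)$ of the times.

**Remark 3.** Guo, Christmann and Shi [6] extended (2) to a family of losses and reduced the exponent 5 to 4 for the present one. Meng, Mao and Guo [7] treat distributed robust gradient descent. Both works assume bounded i.i.d. responses. The robustness results of Huber [8] and Chen et al. [9] for redescending losses concern global optimizers in scalar models. Chen, Koehler, Moitra and Yau [4] give other online algorithms, including kernel versions, that tolerate a constant fraction of adaptive response outliers. The failure proved here is therefore a property of (1).

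Poisoning of online learners has been studied for centroid anomaly detection [10], as an optimal control problem [11], for linear learners [12], and experimentally through accumulated small perturbations [13]. We share the control viewpoint, but know of no earlier result showing that an arbitrarily small rate of response outliers destroys (1). Accumulating bounded inputs over separated time scales resembles the proof of Baillon's theorem on maximal regularity [14]. Flattening a nonlinearity by rapid oscillation is the principle of dither [15]. The proof of Theorem 3(i) uses the suffix averaging argument of Shamir and Zhang [16].

**Remark 4.** The proof of Theorem 2 uses the lower bound in (6) only for $j\le e^{C/\varepsilon^2}$. It therefore applies to a truncated lacunary kernel, that is, to a linear MCC filter with $O(\varepsilon^{-2})$ bounded features. All our results concern constant step sizes, and the adversary knows $\rho$, $K$, $\eta$ and $\sigma$. For the Matérn kernel we do not close the gap between the exponents $1/2$ and $3/2$.

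## 3. Proofs of Main Results

Dividing responses and iterates by $\sigma$, we may assume $\sigma=1$. Put

$$e_t=f_t-f^*,\qquad \delta=\varepsilon/16,\qquad A=3+1/\delta,\qquad m(z)=(1-\varepsilon)\,\mathbb E\psi(z-\xi).$$

The function $m$ is odd and 1-Lipschitz. Its other elementary properties are listed in Lemma A1. By (4), the function $m_\rho(x,z)=(1-\varepsilon)\mathbb E[\psi(z-\xi-\xi')|X=x]$ satisfies $|m_\rho(x,z)-m(z)|\le\delta$. We write (1) as $e_{t+1}=e_t+\eta G_t$, where $\|G_t\|_K\le1$, and let $\mathbb E_t$ denote expectation given the first $t-1$ observations.

A *path* is a curve $F_s=F_0+\int_0^sLv_{s'}\,ds'$ in $\mathcal H_K$, where $s\mapsto v_s\in C(\mathcal X)$ is piecewise continuous. Its *cost* is $\sup_s\|v_s+m(F_s)\|_\infty$, which is the force that the outliers must supply. We first show that the algorithm can be made to follow a path of small cost.

**Proposition 1.** *Suppose that a path of cost at most $4\delta$ leads from $F_0=-f^*$ to $F_S\ge A$. Suppose also that $Lv^0\ge c_0>0$ for some $v^0\in C(\mathcal X)$ with $\|v^0\|_\infty\le1$. Let $n\le T$ satisfy $\eta n\ge2S$ and $B:=c_0\delta\eta n/2\ge2\sqrt{\log T}$. Then (5), with $c_K=c_0/32$, fails with probability at most $\eta^2n/\delta^2$ for some adaptive contamination of length $n$, and at most $4e^{2S+1}\eta^2n/\delta^2$ for some predetermined one.*

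**Proof.** We may assume $\eta\le\delta$, since otherwise the bounds are trivial. Extend the path by $v_s=\delta v^0$ for $s>S$. As $|m(z)|\le\delta$ for $z\ge A$, its cost remains at most $4\delta$, and $F_{\eta n}\ge A+B$. Also $\|v_s\|_\infty\le4\delta+e^{-1/2}\le1$.

Let $\bar e_t=F_{\eta(t-1)}$, and let $\bar v_t$ be the average of $v_s$ over $[\eta(t-1),\eta t]$. Then

$$\bar e_{t+1}=\bar e_t+\eta L\bar v_t,\qquad\|\bar v_t+m(\bar e_t)\|_\infty\le5\delta.$$

Given a function $e$ with $\|e-\bar e_t\|_\infty\le\delta$, put $w(x)=(\bar v_t(x)+m_\rho(x,e(x)))/\varepsilon$. Since $|w|\le7/16<\psi(1/2)$, we can define $\psi^{-1}(w)\in[-\frac12,\frac12]$. The choice $q_t=f^*+e+\psi^{-1}(w)$ gives $\mathbb E_tG_t=-L\Phi_t(\cdot,e_t)$, where

$$\Phi_t(x,z)=m_\rho(x,z)+\varepsilon\psi\big(z-e(x)-\psi^{-1}(w(x))\big),\qquad\Phi_t(x,e(x))=-\bar v_t(x).$$

Let $d_t=e_t-\bar e_t$, so that $d_1=0$, and stop this process when $\|d_t\|_K$ first exceeds $\delta$.

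For the adaptive contamination take $e=e_t$ before stopping, and any $q_t$ afterwards. Then $\mathbb E_tG_t=L\bar v_t$, so $\mathbb E_t\|d_{t+1}\|_K^2\le\|d_t\|_K^2+\eta^2$ before stopping. By Markov's inequality, the probability of stopping by time $n+1$ is at most $\eta^2n/\delta^2$.

For the predetermined contamination take $e=\bar e_t$. By (3),

$$\mathbb E_t\|d_{t+1}\|_K^2\le\|d_t\|_K^2-2\eta\big\langle\Phi_t(\cdot,e_t)-\Phi_t(\cdot,\bar e_t),d_t\big\rangle_\rho+4\eta^2.$$

The middle term is at most $2\eta\|d_t\|_K^2$, because $\Phi_t$ is 1-Lipschitz in $z$. If $\eta(t-1)\ge S$, it is nonpositive before stopping. Indeed, $\bar e_t\ge A$ then, so for $|z-\bar e_t(x)|\le\delta$ we have

$$\partial_z\Phi_t(x,z)\ge-2\delta+\varepsilon\psi'(0.6)\ge0.$$

The stopped process therefore satisfies $\mathbb E\|d_{n+1}\|_K^2\le4e^{2S+1}\eta^2n$, and Markov's inequality applies again.

If no stopping occurs, then $e_{n+1}\ge B+2$. All later observations are clean. As long as $e_t\ge B+1$, their residuals are at least $B$, so a step changes $e_t$ by at most $\psi(2\sqrt{\log T})\le1/T$ in supremum norm. By induction $e_t\ge B+1$ for $n<t\le T+1$, which implies (5). □

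The first part of the path lets the algorithm learn the target.

**Lemma 1.** *If $\rho_{\mathcal X}$ has full support, a path of cost zero leads from $-f^*$ to a function of supremum norm at most $\delta$, in a time bounded in terms of $K,\rho_{\mathcal X},R,\delta$. In the periodic setting this time is at most $C\delta^{-4}$.*

**Proof.** Solve $\dot F_s=-Lm(F_s)$ in $\mathcal H_K$. By Lemma A1, $\|F_s\|_K$ is nonincreasing, hence at most $R$, and

$$\tfrac{d}{ds}\|F_s\|_K^2=-2\langle F_s,m(F_s)\rangle_\rho\le-\tfrac12e^{-R^2/2}\|F_s\|_\rho^2.$$

So for any $\beta>0$ we have $\|F_s\|_\rho\le\beta$ at some $s\le2R^2e^{R^2/2}/\beta^2$. The ball of radius $R$ in $\mathcal H_K$ is compact in $C(\mathcal X)$. By full support, there is $\beta>0$ such that $\|F\|_\rho\le\beta$ implies $\|F\|_\infty\le\delta$ on this ball. In the periodic setting, Lemma A2(i) allows $\beta=\delta^2/C$. □

Next we construct a pattern that acts, after applying $L$, like an independent step $\pm\delta$.

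**Lemma 2.** *In the setting of Theorem 1, $L(C(\mathcal X))$ is dense in $C(\mathcal X)$. For every compact $\mathcal C\subset C(\mathcal X)$ and $\beta>0$, there is $h\in L(C(\mathcal X))$ with $\|h\|_\infty\le\delta$ and*

$$\big\|L\big[\psi(\phi+h)-\tfrac12\psi(\phi+\delta)-\tfrac12\psi(\phi-\delta)\big]\big\|_\infty\le\beta\qquad\text{for all }\phi\in\mathcal C.\tag{8}$$

**Proof.** If $f\in\mathcal H_K$ is orthogonal to $Lf$, then $\|f\|_\rho=0$, and $f=0$ by full support. So $L(C(\mathcal X))$ is dense in $\mathcal H_K$, and hence in $C(\mathcal X)$.

Since $\rho_{\mathcal X}$ is atomless, $L^2_{\rho_{\mathcal X}}$ contains an orthonormal sequence $\tau_i$ with values $\pm1$. For $h=\delta\tau_i$, the function inside the norm in (8) takes at $x$ the value

$$\tfrac12\big\langle\tau_i,\ K_x\cdot(\psi(\phi+\delta)-\psi(\phi-\delta))\big\rangle_\rho.$$

The second argument ranges over a compact subset of $L^2_{\rho_{\mathcal X}}$, so this tends to zero uniformly in $x$ and $\phi$. Fix $i$ for which it is at most $\beta/2$ in absolute value. Approximate $\delta\tau_i$ in $L^1$ by a continuous function of supremum norm less than $\delta$, and approximate that uniformly by $h\in L(C(\mathcal X))$. We can arrange $\|h\|_\infty\le\delta$ and $\|h-\delta\tau_i\|_{L^1}\le\beta/2$. Then (3) gives (8). □

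**Proposition 2.** *In the setting of Theorem 1, a path of cost at most $3\delta$ leads from $0$ to a function that is everywhere at least $A+1$, in a time depending only on $K,\rho_{\mathcal X},\delta$.*

**Proof.** Let $\Sigma_k$ be a simple symmetric random walk and $m_k(z)=\mathbb E\,m(z+\delta\Sigma_k)$. Each $m_k$ is odd and 1-Lipschitz. The largest atom of $\Sigma_k$ tends to zero and $\psi$ vanishes at infinity. Hence there is $N=N(\delta)\ge1$ with $\sup_z|\mathbb E\psi(z+\delta\Sigma_N)|\le\delta$, and so $\|m_N\|_\infty\le\delta$.

We choose functions $h_k=Lu_k$, with $u_k\in C(\mathcal X)$, in the order $k=N+1,N,\dots,1$, and set $S_k=1+\|u_k\|_\infty/\delta$. First take $h_{N+1}\ge A+N+2$. Given $h_{j+1},\dots,h_{N+1}$, obtain $h_j$ from Lemma 2 with

$$\mathcal C=\Big\{z+\sum_{k>j}\vartheta_kh_k:\ |z|\le N+1,\ 0\le\vartheta_k\le1\Big\},\qquad\beta_j=\frac{\delta}{N\sum_{k>j}S_k}.$$

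Averaging (8) over $z=\delta\Sigma_{j-1}-\xi$ gives

$$\|L[m_{j-1}(h_j+\phi)-m_j(\phi)]\|_\infty\le\beta_j\qquad\text{for }\phi=\sum_{k>j}\vartheta_kh_k.\tag{9}$$

The path has stages $k=1,\dots,N+1$. Stage $k$ lasts for time $S_k$, during which $\vartheta$ increases linearly from 0 to 1. In this stage set

$$H_s=h_1+\dots+h_{k-1}+\vartheta h_k,\qquad D_s=m(H_s)-m_{k-1}(\vartheta h_k),\qquad v_s=u_k/S_k-D_s.$$

Then $F_s=H_s-\int_0^sLD_{s'}\,ds'$. The function $D_s$ is the telescoping sum over $j<k$ of the brackets in (9), taken at $\phi=H_s-h_1-\dots-h_j$. Consequently

$$\|F_s-H_s\|_\infty\le\sum_kS_k\sum_{j<k}\beta_j=\delta.$$

Now

$$v_s+m(F_s)=u_k/S_k+m_{k-1}(\vartheta h_k)+[m(F_s)-m(H_s)].$$

Each of the three terms is bounded by $\delta$. For the middle one, use $\|h_k\|_\infty\le\delta$ if $k\le N$, and $\|m_N\|_\infty\le\delta$ if $k=N+1$. The endpoint is at least $A+N+2-(N+1)\delta\ge A+1$. □

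In the periodic setting the patterns are cosines. To obtain the duration $e^{C/\delta^2}$, we keep the ratios of most successive frequencies bounded and increase the amplitudes as the restoring force weakens.

For $\nu$ a power of 3, let $\mathcal P_\nu$ be the space of continuous real functions of period $1/\nu$ with $F(x+\frac12)=-F(x)$. It contains $\cos2\pi\nu x$, is invariant under $L$, and contains $\mathcal P_{3\nu}$. Define

$$\varphi_F(\omega)=\int e^{i\omega F},\qquad m_F(z)=\int m(F+z),\qquad W(F)=\sup_{I,G}\Big|\int_I\Big(G(F)-\int G(F)\Big)\Big|,$$

where $I$ runs over arcs and $G:\mathbb R\to\mathbb C$ over 1-Lipschitz functions. If $F\in\mathcal P_\nu$, then $m_F$ is odd.

**Lemma 3.** *There is $\gamma\in(0,1/500]$, depending only on the constants in (6), with the following property. Let $F\in\mathcal P_\nu\cap\mathcal H_K$, $p\ge1$ and $a=p\delta\le1$. Suppose that*

$$\|m_F'\|_\infty\le1/p,\qquad W(F)\le\gamma\delta/(p\nu).\tag{10}$$

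*Then a path of cost at most $3\delta$ and duration $p/\lambda_\nu$ leads from $F$ to some $F^+\in\mathcal P_\nu$ with $\|F^+-F\|_\infty\le2a$ and $W(F^+)\le5a/\nu$. Moreover, for $|\omega|\le1/(2a)$ and $\beta=\omega^2a^2/12$,*

$$|\varphi_{F^+}(\omega)|\le(1-\beta)|\varphi_F(\omega)|+\beta/(8p^2).\tag{11}$$

**Proof.** For $0\le s\le p/\lambda_\nu$ put

$$h_s=\delta\lambda_\nu s\cos2\pi\nu x,\qquad D_s=m(F+h_s)-m_F(h_s)\in\mathcal P_\nu,\qquad v_s=\delta\cos2\pi\nu x-D_s.$$

Then $F_s=F+h_s-E_s$, where $E_s=\int_0^sLD_{s'}\,ds'$.

Write $\Gamma(x,z)=m(F(x)+z)-m_F(z)$. On an arc $I=[x_0,x_1]$ of length at most $1/\nu$,

$$\int_ID_s=\int_I\Gamma(x,h_s(x_0))\,dx+\int_Ih_s'(y)\int_y^{x_1}\partial_z\Gamma(x,h_s(y))\,dx\,dy.$$

Since $m'$ is 2-Lipschitz and $\int_I|h_s'|\le4a\le4$, this is at most $9W(F)$ in absolute value. Lemma A2(ii) and (10) give

$$\max\{\nu\|E_s\|_\infty,\|E_s'\|_\rho\}\le Cp\nu^2W(F)\le C\gamma\delta\nu.$$

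Fix $\gamma$ so that the right side is at most $\delta\nu/5$. The cost is then at most $\delta+\|m_F(h_s)\|_\infty+\|E_s\|_\infty\le3\delta$.

The increment $g=F^+-F\in\mathcal P_\nu$ satisfies $\|g\|_\infty\le2a$, $\|g\|_\rho\ge a/2$ and $\|g'\|_{L^1}\le5a\nu$. By periodicity, only arcs of length at most $1/\nu$ matter in $W(F^+)$. Hence $W(F^+)\le W(F)+4a/\nu\le5a/\nu$.

Finally,

$$\varphi_{F^+}(\omega)=\varphi_F(\omega)\int e^{i\omega g}+\int\big(e^{i\omega F}-\varphi_F(\omega)\big)e^{i\omega g}.$$

The law of $g$ is symmetric, and $0\le\cos z\le1-z^2/3$ for $|z|\le1$. So the first integral lies in $[0,1-\beta]$. Integration by parts bounds the second by $\omega^2W(F)\|g'\|_{L^1}\le60\gamma\beta/p^2$. This proves (11). □

**Proposition 3.** *In the periodic setting, a path of cost at most $3\delta$ leads from $0$ to a function that is everywhere at least $A+1$, in time at most $e^{C/\delta^2}$.*

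**Proof.** Decreasing $\delta$ lowers the permitted cost and raises $A$. Since the construction does not use the relation between $\delta$ and $\varepsilon$, we may assume that $\delta$ is below a small absolute constant.

Let $p_i=2^i$ and $a_i=p_i\delta$ for $0\le i\le J$, where $\delta^{-3/5}\le2^J<2\delta^{-3/5}$. Starting from $F=0$, phase $i$ applies Lemma 3 with $p=p_i$ exactly $k_i$ times, where

$$k_i=\lceil24/(p_i\delta^2)\rceil\quad(i<J),\qquad k_J=\lceil18/(a_J^2\delta)\rceil=O(\delta^{-9/5}).$$

The total number $N$ of applications satisfies

$$N\le\sum_i(i+1)k_i\le C\delta^{-2}.\tag{12}$$

Let $\nu_1>\dots>\nu_N$ be their frequencies. We fix $\nu_N$ below and let $\nu_{l-1}/\nu_l$ be the least power of 3 that is at least $5p^2/\gamma$, where $p$ is the parameter of application $l$. Since $W(0)=0$ and the amplitudes are nondecreasing, the bound on $W(F^+)$ in Lemma 3 gives the second condition in (10) at every application.

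The first condition in (10) holds in phase 0. For the later phases, let $Z$ be standard normal. The identity $\psi(z)=\mathbb E[Z\sin Zz]$ gives

$$\|m_F\|_\infty\le\mathbb E|Z\varphi_F(Z)|,\qquad\|m_F'\|_\infty\le\mathbb E|Z^2\varphi_F(Z)|.$$

By (11), at the end of phase $i$,

$$|\varphi_F(\omega)|\le e^{-k_ia_i^2\omega^2/12}+1/(8p_i^2)\qquad\text{for }|\omega|\le1/(2a_i).\tag{13}$$

Again by (11), this bound persists throughout phase $i+1$ on the range $|\omega|\le1/(2a_{i+1})$. Using $\mathbb EZ^4=3$ for the remaining range, we obtain inductively during that phase

$$\|m_F'\|_\infty\le(1+4p_i)^{-3/2}+\frac1{8p_i^2}+12a_{i+1}^2\le\frac3{8p_i}\le\frac1{p_{i+1}}.$$

Here we used that $p_i^3\delta^2\le\delta^{1/5}$ is small. So every application is justified. After the last one, $\|F\|_\infty\le2N$, $W(F)\le5/\nu_N$ and, by (13),

$$\|m_F\|_\infty\le(1+k_Ja_J^2/6)^{-1}+\frac1{8p_J^2}+24a_J^3\le\frac\delta3+C\delta^{6/5}\le\delta.$$

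It remains to lift $F$. Let $z=\delta\lambda_0s$ increase from 0 to $z^*=A+2N+2$, and set $D_s=m(F+z)-m_F(z)$ and $v_s=\delta-D_s$. Lemma A2(ii) with $\nu=1$ gives $\|LD_s\|_\infty\le C/\nu_N$. Choose $\nu_N$ to be the least power of 3 exceeding $Cz^*/(\lambda_0\delta^2)$. The path then stays within $\delta$ of $F+z$, has cost at most $3\delta$, and ends at a function that is at least $A+1$.

By (12), $\log\nu_1\le\log\nu_N+C\sum_i(i+1)k_i\le C\delta^{-2}$. The total duration is therefore at most $Np_J\nu_1^b/c_1+z^*/(\delta\lambda_0)\le e^{C/\delta^2}$. □

For the converse, we separate the sampling noise from the drift. Let $\varepsilon\le1/10$. Lemma A1 gives

$$m'(z)\ge\tfrac9{16}-\tfrac32z^2,\qquad\mu:=m'(0)\in[\tfrac12,1].\tag{14}$$

Under any adaptive contamination, $\mathbb E_tG_t=L(u_t-m(e_t))$ with $\|u_t\|_\infty\le\delta+\varepsilon e^{-1/2}\le\varepsilon$. Put $P=I-\eta\mu L$, $\zeta_1=0$ and $\zeta_{t+1}=P\zeta_t+\eta(G_t-\mathbb E_tG_t)$.

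**Lemma 4.** *With probability at least $1-1/T$, we have $\|\zeta_t\|_\rho\le C\sqrt\eta\log T$ for all $t\le T+1$, with $C$ absolute. In the periodic setting the same holds for $\|\zeta_t\|_\infty$, with $C$ depending on $K$.*

**Proof.** For fixed $x$ and $t$,

$$\zeta_{t+1}(x)=\eta\sum_{k\le t}\langle G_k-\mathbb E_kG_k,P^{t-k}K_x\rangle_K.$$

The summands are martingale differences bounded by $2\eta$. Their conditional variances are at most $\eta^2\|P^{t-k}K_x\|_\rho^2$, and these sum to at most $\eta/\mu\le2\eta$ by the spectral theorem. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives $\mathbb E\exp(|\zeta_{t+1}(x)|/(2\sqrt\eta))\le4$. Hence, with probability at least $1-1/T$,

$$\int\exp\big(|\zeta_t|/(2\sqrt\eta)\big)\,d\rho_{\mathcal X}\le4T^2\qquad\text{for all }t\le T+1.$$

Since $(z-\log4T^2)_+^2\le e^z/(4T^2)$, the first claim follows.

In the periodic setting, Lemma A2(i) gives $\|\zeta_t'\|_\rho\le C\|\zeta_t\|_K\le C\eta T$. So $|\zeta_t|\ge\|\zeta_t\|_\infty-C\eta$ on an arc of length $T^{-2}$, and the same integral bound gives the second claim. □

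We can now prove the results of Section 2.

**Proof of Theorems 1 and 2.** Follow the path of Lemma 1. Then follow the path of Proposition 2 or 3, translated by the endpoint of the first path. The translation changes the cost and the endpoint by at most $\delta$. We obtain a path of cost at most $4\delta$ from $-f^*$ to a function that is at least $A$.

In Theorem 1 its duration is bounded in terms of $K,\rho_{\mathcal X},R,\varepsilon$, and $v^0$ exists by Lemma 2. In Theorem 2 its duration is at most $e^{C/\varepsilon^2}$, and we take $v^0=1$ and $c_0=\lambda_0$. Proposition 1 gives both conclusions after enlarging $C$. □

**Proof of Theorem 3.** We work on the event of Lemma 4 and recall that $|f_\rho-f^*|\le\delta$.

(i) The sequence $h_t=e_t-\zeta_t$ satisfies

$$h_{t+1}=h_t-\eta L(m(h_t)-\tilde u_t),\qquad\|\tilde u_t\|_\rho\le\beta:=\varepsilon+C\sqrt\eta\log T,$$

where $\tilde u_t=u_t+\mu\zeta_t+m(h_t)-m(e_t)$. Let $\mathcal E(h)=\int\int_0^{h(x)}m(z)\,dz\,d\rho_{\mathcal X}$ and $r_0^2=1/(24\chi)$. In the norm $\|\cdot\|_\rho$, the functional $\mathcal E$ is 1-smooth. By (7) and (14) it is $\frac12$-strongly convex on $\mathcal B=\{h\in\mathcal H_K:\|h\|_\rho\le r_0\}$. In particular, $\frac14\|h\|_\rho^2\le\mathcal E(h)\le\frac12\|h\|_\rho^2$ there.

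If $h_t,h\in\mathcal B$ and $d=h_{t+1}-h_t$, these two properties give

$$\mathcal E(h_{t+1})-\mathcal E(h)\le\langle m(h_t),h_{t+1}-h\rangle_\rho+\tfrac12\|d\|_\rho^2-\tfrac14\|h_t-h\|_\rho^2.$$

By (3), the inner product equals $\langle\tilde u_t,h_{t+1}-h\rangle_\rho-\eta^{-1}\langle d,h_{t+1}-h\rangle_K$. Its first term is at most $\frac32\beta^2+\frac14\|h_t-h\|_\rho^2+\frac12\|d\|_\rho^2$. Expanding the second term and using $\eta\le\frac12$, we get

$$\mathcal E(h_{t+1})-\mathcal E(h)\le\frac{\|h_t-h\|_K^2-\|h_{t+1}-h\|_K^2}{2\eta}+\frac32\beta^2.\tag{15}$$

Choose $c$ so small that $2R^2+6\beta^2\log(eT)\le r_0^2/9$. We prove by induction that $\|h_t\|_\rho\le r_0/3$, which holds for $t=1$. Suppose it holds for $t\le k$, where $k\le T$. Then $\|h_{k+1}\|_\rho\le2r_0/3+\beta\le r_0$.

Let $\bar{\mathcal E}_j$ be the average of the last $j$ terms of $\mathcal E(h_2),\dots,\mathcal E(h_{k+1})$. Summing (15) over the last $j$ steps with $h=h_{k+1-j}$ gives $\bar{\mathcal E}_j\le\mathcal E(h_{k+1-j})+\frac32\beta^2$. Therefore

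$$\bar{\mathcal E}_j\le\bar{\mathcal E}_{j+1}+\frac{3\beta^2}{2(j+1)}\qquad(j<k).$$

Summing (15) over all $k$ steps, with $h=h_1$ or $h=0$, gives $\bar{\mathcal E}_k\le\frac12R^2\min\{1,1/(\eta k)\}+\frac32\beta^2$. Hence

$$\|h_{k+1}\|_\rho^2\le4\bar{\mathcal E}_1\le2R^2\min\{1,1/(\eta k)\}+6\beta^2\log(ek)\le r_0^2/9.$$

This closes the induction. The case $k=T$ and Lemma 4 give (i).

(ii) Iterating the recursion gives

$$e_{t+1}=P^te_1+\zeta_{t+1}+\eta\sum_{k\le t}LP^{t-k}\big(u_k+\mu e_k-m(e_k)\big).$$

Put $\pi_t=(1+\eta t)^{-1/4}$ and $\beta=(\varepsilon+\sqrt\eta)\log T$. The spectral theorem gives $\|P^te_1\|_\rho\le CR\pi_t^2$, so $\|P^te_1\|_\infty\le CR\pi_t$ by Lemma A2(i). As $m$ is odd and $|m'''|\le3$, we have $|\mu z-m(z)|\le|z|^3/2$. Lemmas 4 and A3 now give, for some $C_1\ge1$,

$$\|e_{t+1}\|_\infty\le C_1(R\pi_{t+1}+\beta)+C_1\sum_{k\le t}\frac{\eta\|e_k\|_\infty^3}{1+\eta(t-k)}.$$

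Splitting the sum at $t/2$ shows that

$$\sum_{k\le t}\frac{\eta\pi_k^3}{1+\eta(t-k)}\le C\pi_t^3\log(2+\eta t)\le C\pi_{t+1}.$$

Suppose that $\|e_k\|_\infty\le2C_1(R\pi_k+\beta)$ for $k\le t$, as is true for $t=1$. The cubic term is then at most $C(R^3\pi_{t+1}+\beta^3\log T)$. Since $R^2+\beta^2\log T\le c^2$, this is at most $C_1(R\pi_{t+1}+\beta)$ for small $c$. The bound thus extends to $t+1$, and (ii) follows. □

**Proof of Corollary 1.** Choose $\alpha<\alpha'<\min\{\theta,1-\theta\}$ and $n=\lceil T^{\theta+\alpha'}\rceil$. Then $n=o(T)$, $\eta n\ge T^{\alpha'}$ and $\eta^2n=O(T^{\alpha'-\theta})$. Theorem 1 gives (i). If $\varepsilon\sqrt{\log T}$ exceeds a large enough constant, the factor $e^{C/\varepsilon^2}$ in Theorem 2 is at most $T^{\alpha'/2}$, which gives (ii). Theorem 3 gives (iii). □

## Appendix A. Useful Lemmas

**Lemma A1.** *We have $|\psi|\le e^{-1/2}$ and $|\psi^{(k)}|\le k$ for $k=1,2,3$, and the same bounds hold for $m$. Also $\psi'(z)\ge1-\frac32z^2$ for all $z$, while $\psi(z)\le1/z$ and $|\psi'(z)|\le2/z$ for $z\ge1$. Finally, $zm(z)\ge\frac14z^2e^{-z^2/2}$.*

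**Proof.** The uniform derivative bounds follow from $\psi(z)=\mathbb E[Z\sin Zz]$ with $Z$ standard normal. The other bounds on $\psi$ follow from its definition and $\psi'(z)=(1-z^2)e^{-z^2/2}$. For $z\ge0$ and $|a|\le\frac12$,

$$\frac{\psi(z+a)+\psi(z-a)}2=e^{-(z^2+a^2)/2}(z\cosh az-a\sinh az)\ge\tfrac34e^{-1/8}\psi(z).$$

Average over $a=\xi$ and use $1-\varepsilon\ge\frac12$. □

**Lemma A2.** *In the periodic setting the following hold.*

*(i) For $f\in\mathcal H_K$, $\|f'\|_\rho\le C\|f\|_K$ and $\|f\|_\infty^2\le C\|f\|_\rho\|f\|_K$.*

*(ii) Let $\nu$ be a power of 3. Let $D$ be continuous and real, with period $1/\nu$ and mean zero, and suppose $|\int_ID|\le V$ on all arcs of length at most $1/\nu$. Then $\nu\|LD\|_\infty\le\|(LD)'\|_\rho\le C\nu^2\lambda_\nu V$.*

**Proof.** Part (i) follows from $j^2\lambda_j\le c_2$ and $\|f\|_\infty^2\le\|f\|_\rho^2+2\|f\|_\rho\|f'\|_\rho$.

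In (ii), the primitive $\int_0^xD$ has period $1/\nu$ and is bounded by $V$. The Fourier coefficients of $(LD)'$ are those of this primitive multiplied by $-(2\pi j)^2\lambda_j$. For nonzero multiples $j$ of $\nu$, (6) gives $j^2\lambda_j\le c_2\nu^{2-b}\le(c_2/c_1)\nu^2\lambda_\nu$. Parseval's identity gives the second inequality. The first holds because $LD$ has a zero in each period. □

**Lemma A3.** *For the periodic Matérn kernel, $\|LP^kv\|_\infty\le C\|v\|_\infty/(1+\eta k)$ for all $k\ge0$.*

**Proof.** Let $\lambda(\omega)=\lambda_0(1+\omega^2)^{-b/2}$ and $\Theta=\lambda(1-\eta\mu\lambda)^k$. Put $\Lambda=(1+\eta k)^{1/b}$ and $y=\Lambda^b\lambda(\omega)$. Differentiation gives

$$|\Theta|+\Lambda|\Theta'|\le C\Lambda^{-b}y(1+y^{1/b})(1+y)e^{-y/2}\le C\Lambda^{-b}(1+|\omega|/\Lambda)^{-b}.$$

The operator $LP^k$ is convolution with $Q(x)=\sum_j\Theta(j)e^{2\pi ijx}$. By Parseval's identity,

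$$\int_{-1/2}^{1/2}(1+\Lambda^2x^2)|Q|^2dx\le\sum_j\big(|\Theta(j)|^2+\Lambda^2|\Theta(j+1)-\Theta(j)|^2\big)\le C\Lambda^{1-2b}.$$

The Cauchy–Schwarz inequality now gives $\|Q\|_{L^1}\le C\Lambda^{-b}$. □
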